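# A Geometric Guarantee for Log-Det Deep Subspace Clustering: Learned Features Resolve Intersections, Frozen Features Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep subspace clustering learns a representation together with self-expressive coefficients, in the hope of clustering data on nonlinear manifolds. The log-det regularized model PRO-DSC of Meng et al. (2025) provably avoids feature collapse. It has remained open whether the model finds the right clusters, and whether learning the representation helps at all. We answer both questions for a linear layer trained on Gaussian kernel features. We first determine all global minimizers of the joint nonconvex objective, and show that the one of least weight norm is computed by a single eigendecomposition. We then prove that ordinary spectral clustering on its squared coefficients consistently recovers a union of smooth manifolds, even when they cross in codimension one. The method uses no tangent spaces, angles or paths. In contrast, the same self-expressive model with the features frozen has an inconsistent spectral embedding at such a crossing. The reason is that the log-det term creates a sharp spectral cutoff. The cutoff gives the coefficients long tails, and these tails pass through an intersection without changing manifold.

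## 1 Introduction

Self-expressive methods write each sample as a linear combination of the samples and cluster the graph of coefficients. On a union of linear subspaces they come with strong guarantees (Soltanolkotabi & Candès, 2012; Elhamifar & Vidal, 2013). For nonlinear data one first applies a kernel map (Patel & Vidal, 2014) or a jointly trained encoder (Ji et al., 2017), and much less is known.

Haeffele et al. (2021) showed that joint training tends to collapse the features, and they attributed much of its reported benefit to post-processing. Meng et al. (2025) prevented the collapse by adding a log-det term. Their model, PRO-DSC, leaves three questions.

- **Does it produce orthogonal subspaces?** Their argument assumes a condition called compatibly structured coherence (CSC), which they check only empirically.
- **Does it produce the correct clusters?** They list a geometric guarantee as open, and they report difficulty near the crossing of two curves.
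- **Does the learned representation achieve anything that fixed features do not?**

Crossing manifolds are a natural test for these questions. Nearby points can then belong to different clusters, so proximity graphs fail. The known provable methods add tangent or angle information by hand (Arias-Castro et al., 2017; García Trillos et al., 2023). In this paper we show that the PRO-DSC objective, with no term added or changed, resolves the crossings by itself.

**Contributions.**

1. We characterize all global minimizers of PRO-DSC with the Frobenius regularizer in an explicit range of hyper-parameters. For the minimum-norm solution we prove that the CSC quantity vanishes per sample, and that the true clusters approach orthogonal subspaces.
2. We prove an end-to-end, polynomial-time recovery guarantee for any fixed number of intersecting smooth manifolds, with nonuniform densities, finite samples and small noise.
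3. We prove that freezing the features destroys the convergence of the spectral embedding. This separates learned from fixed representations within one self-expressive model.

## 2 Log-Det Deep Subspace Clustering: Solutions, Guarantee, and Implementation

This section fixes the model, states the results and gives the algorithm. All proofs are in Appendix A.

### 2.1 Prerequisite

**Objective.** We study PRO-DSC with the Frobenius regularizer, one of the choices tested by Meng et al. (2025):

$$
\min_{\mathbf Z\in\mathbb R^{d\times N},\,\mathbf C}\ -\tfrac12\log\det(\mathbf I+\alpha\mathbf Z^\top\mathbf Z)+\tfrac\gamma2\|\mathbf Z-\mathbf Z\mathbf C\|_F^2+\tfrac\beta2\|\mathbf C\|_F^2
\quad\text{s.t.}\quad\|\mathbf Z\|_F^2=N. \tag{1}
$$

As in their analysis, the diagonal of $\mathbf C$ is unconstrained. We assume throughout that $\alpha>0$, $0<\beta\le\frac12$ and $0<\gamma<\alpha\sqrt{\beta/2}$.

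**Encoder.** For distinct samples $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^D$ and a bandwidth $\varepsilon$, let

$$
\mathbf K_{ij}=\frac{e^{-|\mathbf x_i-\mathbf x_j|^2/2\varepsilon^2}}{\sqrt{q_iq_j}},\qquad q_i=\sum_j e^{-|\mathbf x_i-\mathbf x_j|^2/2\varepsilon^2}.
$$

This is the usual normalized Gaussian kernel matrix. Write $\mathbf K=\boldsymbol\Phi^\top\boldsymbol\Phi$, where the columns of $\boldsymbol\Phi$ are the kernel features. The representation is $\mathbf Z=\mathbf W\boldsymbol\Phi$, and $\mathbf W$ is trained. A *minimum-norm solution* is a global minimizer of (1) with the least $\|\mathbf W\|_F$. This is the solution selected by vanishing weight decay.

**Data.** Let $M_1,\dots,M_k\subset\mathbb R^D$, $k\ge2$, be smooth, compact, connected $m$-dimensional submanifolds without boundary. Let $\mathcal M$ be their disjoint union. For $x\in M_j$, let $\delta(x)$ be the Euclidean distance from $x$ to the other manifolds.

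**Assumption 1 (Geometry).** Up to a null set, each $M_j$ is covered by finitely many *cells* $\Psi(\mathbb B)$. Here $\mathbb B$ is the open unit ball of $\mathbb R^m$, the map $\Psi:\mathbb B\to M_j$ is bi-Lipschitz, and $\delta(\Psi(u))\ge c(1-|u|)$ for some $c>0$.

The assumption holds if each pair of manifolds is disjoint or meets at a positive angle along a lower-dimensional submanifold, and no three meet. One can take half-cubes in coordinate charts as cells. It also holds for hypersurfaces in general position, using orthants.

**Assumption 2 (Sampling and parameters).** Latent points $\bar{\mathbf x}_i$ are drawn independently from a smooth positive density $p$ on $\mathcal M$. The samples satisfy $|\mathbf x_i-\bar{\mathbf x}_i|\le\varepsilon^3$. As $N\to\infty$, the bandwidth $\varepsilon$ and a tolerance $\lambda$ satisfy

$$
\varepsilon\to0,\qquad \lambda\to0,\qquad \log(1/\lambda)=o(\log(1/\varepsilon)),\qquad N\ge\varepsilon^{-3m-5}. \tag{2}
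$$

The output dimension $d$ is the number of eigenvalues of $\mathbf K$ above $\theta$, where $\theta$ is uniform on $[\lambda,2\lambda]$ and independent of the data.

For example, $\varepsilon=N^{-1/(3m+5)}$ and $\lambda=e^{-\sqrt{\log N}}$ are admissible. The true label $y_i$ is the index of the manifold from which $\bar{\mathbf x}_i$ was drawn.

Constants, including those implicit in $\lesssim$, depend only on the manifolds and on $p$ unless stated otherwise. Theorems 2–4 hold for all large $N$ on an event $\Omega$ that depends only on the latent points and has probability at least $1-e^{-c/\varepsilon}$.

### 2.2 The Geometric Guarantee

We begin by solving the joint problem.

**Theorem 1 (Global Minimizers).** *The global minimizers of (1) are exactly the pairs with*

$$
\mathbf Z^\top\mathbf Z=\frac Nd\,\mathbf P,\qquad \mathbf C=\frac{\gamma N}{\gamma N+\beta d}\,\mathbf P,
$$

*where $\mathbf P$ is any orthogonal projector of rank $d$. For a minimum-norm solution, $\mathbf P$ projects onto the eigenvectors of $\mathbf K$ with eigenvalue above $\theta$.*

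Thus the objective value alone cannot identify clusters. Every partition into at most $d$ groups has an exactly block-diagonal minimizer. The geometry enters through the norm of the encoder. From now on, $(\mathbf Z,\mathbf C)$ is a minimum-norm solution.

**Theorem 2 (Orthogonal Subspaces).** *For every $\theta\in[\lambda,2\lambda]$ there are mutually orthogonal subspaces $S_1,\dots,S_k\subset\mathbb R^d$ with*

$$
\frac1N\sum_i\operatorname{dist}(\mathbf z_i,S_{y_i})^2\lesssim\varepsilon^{0.8}.
$$

*If $\mathbf G=\mathbf Z^\top\mathbf Z$ and $\mathbf G^*$ is its block-diagonal part for the true clusters, then the CSC quantity satisfies*

$$
\frac1N\left|\left\langle(\mathbf I-\mathbf C)(\mathbf I-\mathbf C)^\top,\ \mathbf G-\mathbf G^*\right\rangle\right|\lesssim\varepsilon^{0.8}.
$$

Orthogonality is not enough for clustering. Each cluster must also be connected more strongly than it is coupled to the others. Our main result establishes this.

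Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of the unnormalized graph Laplacian with weights $\mathbf C_{ij}^2$. Let $\mathbf U\in\mathbb R^{N\times k}$ hold its first $k$ eigenvectors, and let $\mathbf U_*$ hold the normalized indicators of the true clusters.

**Theorem 3 (Cluster Recovery).** *There is a random variable $Y=Y(\theta)\ge0$ with $\mathbb E_\theta Y\lesssim(\log(1/\lambda))^{-1/8}$ such that the following hold whenever $Y$ is below a fixed constant.*

*(a) We have $\nu_{k+1}>0$, $\ \nu_k/\nu_{k+1}\lesssim Y$, and $\|\mathbf U\mathbf U^\top-\mathbf U_*\mathbf U_*^\top\|_F^2\lesssim Y$.*

*(b) Any constant-factor approximation to $k$-means on the rows of $\mathbf U$ misclassifies a fraction $O(Y)$ of the samples.*

*(c) Fix $0<w_0<\min_j\int_{M_j}p$. Among partitions into $k$ parts of size at least $w_0N$, any minimizer of the total cut for the weights $|\mathbf C_{ij}|$ misclassifies a fraction $O(\sqrt Y)$. Here the constants also depend on $w_0$.*

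*In particular, the expected misclassification rate of spectral clustering tends to zero.*

The squared weights in (a) and (b) are a standard choice for projector-type coefficients (Liu et al., 2013; Mrabah et al., 2026). Part (c) covers the default affinity of PRO-DSC.

Now freeze the representation at $\boldsymbol\Phi$. Problem (1) then reduces to minimizing $\|\boldsymbol\Phi-\boldsymbol\Phi\mathbf C\|_F^2+\mu\|\mathbf C\|_F^2$ for some $\mu>0$. The solution is $\mathbf C_\mu=\mathbf K(\mathbf K+\mu\mathbf I)^{-1}$.

**Theorem 4 (Frozen Features Fail).** *Suppose that, near some point lying on no third manifold, $M_1$ and $M_2$ cross at a positive angle along a submanifold of dimension $m-1$. Fix parameter sequences satisfying (2). Then there is $c>0$ such that the following holds for all large $N$ and every $\mu\ge\lambda$. Each vector $\mathbf f$ in the span of the first $k$ Laplacian eigenvectors for the weights $(\mathbf C_\mu)_{ij}^2$ satisfies*

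$$
\frac1N\sum_i\left(f_i-\mathbf 1\{y_i=1\}\right)^2\ge c.
$$

**Remark 1.** Both ingredients of PRO-DSC are needed. Theorem 4 removes the learning. If instead the log-det term is removed, the scalar function in the proof of Theorem 1 becomes strictly concave, and every minimizer has rank one. The minimum-norm solution is then $\mathbf C_{ij}\propto\sqrt{q_iq_j}$, which records only the degrees.

**Remark 2 (Outline of the mechanism).** The frozen coefficients are a smooth function of $\mathbf K$ and have short range. Their graph behaves like a diffusion, which changes manifold freely at a crossing. The learned coefficients are a step function of $\mathbf K$. The jump gives $\mathbf C_{ij}^2$ a tail of order $(\text{distance})^{-m-1}$, like the kernel of the half-Laplacian, for which a hypersurface has zero capacity. The main difficulty is to prove that this tail stays on its own manifold after passing a crossing. This is Proposition 1 in Appendix A.5.

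### 2.3 Implementation

By Theorem 1, no nonconvex search is needed.

> **Algorithm 1: Minimum-norm PRO-DSC**
>
> **Input:** samples, number of clusters $k$, bandwidth $\varepsilon$, tolerance $\lambda$.
>
> 1. Form $\mathbf K$ and draw $\theta$ uniformly from $[\lambda,2\lambda]$.
> 2. Compute the projector $\mathbf P$ onto the eigenvectors of $\mathbf K$ with eigenvalue above $\theta$.
> 3. Compute the first $k$ eigenvectors of the graph Laplacian with weights $\mathbf P_{ij}^2$.
> 4. Run a constant-factor $k$-means algorithm on the rows.

The cost is that of forming $\mathbf K$, two eigendecompositions and $k$-means.

## 3 Related Work

**Deep subspace clustering.** The closest work is Meng et al. (2025), which introduced the objective and proved noncollapse and a conditional block-diagonal result. Meng et al. (2026) argue that mini-batch training induces a Frobenius penalty, which supports the choice in (1).

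Mrabah et al. (2026) use a projector with squared weights. They prove subspace preservation, and a connectivity criterion, assuming that the latent samples already span independent subspaces. Our assumptions concern the input data. They motivate the projector as an approximation to least-squares self-expression (Lu et al., 2012). Theorems 3 and 4 show that the two behave differently at a crossing. For linear data, the projector is the shape interaction matrix of Costeira & Kanade (1998). The need for connectivity was stressed by Nasihatkon & Hartley (2011).

**Multi-manifold clustering.** Arias-Castro et al. (2017) resolve intersections by local PCA. They identify the possibility that points near an intersection form their own cluster as the obstacle to analyzing their spectral step. Proposition 2 below excludes this for our graph. García Trillos et al. (2023) and Chen & Li (2026) prove spectral convergence for angle-constrained graphs. These purpose-built methods have polynomial rates, which we do not improve. Our result is that a generic representation-learning objective is consistent without such a construction.

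**Spectral projectors.** Lemma 2 is a mean-square relative of the local Weyl law of Hörmander (1968). The $H^{1/2}$ behavior of squared projector kernels is known for free fermions (Deleporte & Lambert, 2021; 2024). The link between pairs of spectral projections and scattering (Frank & Pushnitski, 2014) motivated Proposition 1.

We also borrow three standard devices: the logarithmic cutoff behind zero $H^{1/2}$ capacity, the transport of a sample to the continuum (García Trillos & Slepčev, 2018), and the $k$-means rounding argument (Lei & Rinaldo, 2015).

## 4 Conclusion

On Gaussian kernel features, the log-det term does more than prevent collapse. It replaces a smooth spectral filter by a sharp one, and this changes which clusters the self-expressive graph can detect. The minimum-norm solution of PRO-DSC maps intersecting manifolds to asymptotically orthogonal subspaces, and spectral clustering recovers them. With frozen features, the spectral embedding does not converge to the cluster indicators.

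---

# Supplementary Material

## A Proofs of Main Results

### A.1 Proof of Theorem 1

Let $g_1,\dots,g_d$ be the eigenvalues of $\mathbf Z\mathbf Z^\top$. For fixed $\mathbf Z$, the unique optimal $\mathbf C$ is $\gamma\mathbf G(\gamma\mathbf G+\beta\mathbf I)^{-1}$. The objective becomes $\sum_ih(g_i)$, where

$$
h(g)=-\tfrac12\log(1+\alpha g)+\frac{\beta\gamma g}{2(\beta+\gamma g)}.
$$

With $t=\gamma g/\beta$, the inequality $h''(g)>0$ reads $\alpha^2\beta(1+t)^3>2(\gamma+\alpha\beta t)^2$. It holds because $\gamma+\alpha\beta t<\alpha\sqrt{\beta/2}\,(1+t)$. Since $\sum_i g_i=N$, the minimum is attained exactly when all $g_i=N/d$. This gives the stated pairs.

The matrix $\mathbf K$ is positive definite, so every $\mathbf Z$ has the form $\mathbf W\boldsymbol\Phi$. The least value of $\|\mathbf W\|_F^2$ is $\operatorname{tr}(\mathbf Z\mathbf K^{-1}\mathbf Z^\top)=\frac Nd\operatorname{tr}(\mathbf P\mathbf K^{-1})$. The threshold $\theta$ separates the $d$ largest eigenvalues from the rest. By Ky Fan's principle, their spectral projector is the unique minimizer. ∎

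### A.2 From the Sample to an Operator

Put

$$
E=\log(1/\lambda),\qquad n=\sqrt E/\varepsilon,\qquad \ell=\varepsilon\sqrt E,\qquad \rho=n^{m-1}/\ell.
$$

By (2), every fixed power of $1/\lambda$ is $\varepsilon^{-o(1)}$.

Integrals are with respect to volume on $\mathcal M$. We write $\|\cdot\|$ for the $L^2$ norm or the operator norm, and $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ for the Hilbert–Schmidt and trace norms. Within a component, $|xy|$ denotes geodesic distance, which is comparable to $|x-y|$. The function $\delta$ is 1-Lipschitz on each component, and Assumption 1 gives

$$
\operatorname{vol}\{\delta\le t\}\lesssim t. \tag{3}
$$

Partition each $M_j$ into pieces of diameter at most $\varepsilon^3$ and volume $\gtrsim\varepsilon^{3m}$. Let $\Omega$ be the event that the number of latent points in every piece is within a factor $1\pm\varepsilon^2$ of its mean. Chernoff's bound and (2) give $\Pr(\Omega)\ge1-e^{-c/\varepsilon}$.

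On $\Omega$, rescale $p$ on each piece to its empirical mass. This gives a density $\tilde p=(1+O(\varepsilon^2))p$. Split each piece into sets $U_i$ of $\tilde p$-mass $1/N$, one for each latent point in it. For $x\in U_i$ put $\hat x=\mathbf x_i$, so that $|\hat x-x|\le2\varepsilon^3$.

The isometry $\mathbf e_i\mapsto\sqrt{N\tilde p}\,1_{U_i}$ carries $\mathbf K$ to an operator $0\le K\le1$ on $L^2(\mathcal M)$. Explicitly, $K=a\hat Ka$, where

$$
\hat K(x,y)=\kappa(\hat x,\hat y),\qquad \kappa(x,y)=(2\pi\varepsilon^2)^{-m/2}e^{-|x-y|^2/2\varepsilon^2},\qquad a=(\tilde p/\hat K\tilde p)^{1/2}.
$$

We compare $K$ with the heat operator $K_0=e^{\varepsilon^2\Delta/2}$ of the *disjoint* union. Define

$$
A=K(K+\lambda)^{-1},\quad B=K_0(K_0+\lambda)^{-1},\quad P=1_{K>\theta},\quad P_0=1_{K_0>\theta}.
$$

Then $P=1_{A>\vartheta}$ and $P_0=1_{B>\vartheta}$, where $\vartheta=\theta/(\theta+\lambda)$ has a bounded density on $[\frac12,\frac23]$.

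For a kernel $H$ and a bounded function $f$, put

$$
e(x)=n^{1-m}\int H(x,y)^2(f(x)-f(y))^2\,dy,\qquad \mathcal E_H(f)=\int e.
$$

Identify a vector $\mathbf f$ with $\sum_i f_i1_{U_i}$. Then

$$
\mathcal E_P(f)=n^{1-m}\sum_{i,j}\mathbf P_{ij}^2(f_i-f_j)^2,\qquad \sum_if_i^2=N\int\tilde pf^2. \tag{4}
$$

The same holds for $A$ and $\mathbf C_\lambda$. By Jensen's inequality, replacing a function by its $\tilde p$-averages on the $U_i$ does not increase $\mathcal E_P$ or $\mathcal E_A$.

Let $V(x,y)=\kappa(x,y)$ when $x,y$ lie on different components, and $V(x,y)=0$ otherwise. For a small constant $c>0$, put

$$
\Gamma(x,y)=\varepsilon^{-m}e^{-c|x-y|^2/\varepsilon^2},\qquad b(x)=e^{-c\,\delta(x)^2/\varepsilon^2}.
$$

A kernel that is $O(\Gamma)$ has operator norm $O(1)$ by Schur's test, and its rows have norm $O(\varepsilon^{-m/2})$.

**Lemma 1.** *We have $\hat K=K_0+V+O(\varepsilon^2\Gamma)$, $\ a\asymp1$, and $|a-1|\lesssim b+\varepsilon^2$. Moreover,*

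$$
|K-K_0|(x,y)\lesssim(\varepsilon^2+b(y))\,\Gamma(x,y),\qquad \|K-K_0\|_{\rm HS}^2\lesssim\varepsilon^{1-m}.
$$

*Proof.* Replacing $\hat x,\hat y$ by $x,y$ changes $\kappa$ by $O(\varepsilon^2\Gamma)$. Near the diagonal, the heat kernel expansion (Berline et al., 1992, Ch. 2) gives

$$
K_0(x,y)=(2\pi\varepsilon^2)^{-m/2}e^{-|xy|^2/2\varepsilon^2}\left(1+O(|xy|^2+\varepsilon^2)\right),
$$

up to an error smaller than any power of $\varepsilon$. Also $|xy|^2=|x-y|^2+O(|xy|^4)$. For $|xy|\ge C\varepsilon\sqrt{\log(1/\varepsilon)}$, use the Gaussian upper bound on the heat kernel instead. This proves the first claim.

It follows that $\hat K\tilde p=p+Vp+O(\varepsilon^2)$, with $0\le Vp\lesssim b$. This gives the claims on $a$.

Finally, $\delta(y)\le\delta(x)+|x-y|$ within a component, and $\delta(y)\le|x-y|$ across components. After decreasing $c$, this gives the pointwise bound on $K-K_0$. The last bound follows from (3). ∎

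### A.3 Comparison with Flat Space

Let $K^\flat$ be the Fourier multiplier $e^{-\varepsilon^2|\xi|^2/2}$ on radial functions in $L^2(\mathbb R^m)$. Write $h^\flat$ for the convolution kernel of $h(K^\flat)$. The symbols $A^\flat$ and $P^\flat$ denote both the flat operators and their kernels.

The Fourier symbol of $A^\flat$ is $(1+e^{\varepsilon^2|\xi|^2/2-E})^{-1}$. It falls from 1 to 0 across a shell of radius $\asymp n$ and width $\asymp1/\ell$. Hence

$$
\operatorname{vol}\{\xi:\text{the symbol is within }\sigma\text{ of }\vartheta\}\lesssim\rho\sigma\qquad(0<\sigma\le\tfrac14). \tag{5}
$$

Fix $r_0$ with $4r_0$ below the injectivity radius. Fix a smooth radial function $0\le\zeta\le1$, supported in the unit ball and equal to 1 on the ball of radius $\frac12$, and put $\zeta_r=\zeta(\cdot/r)$. Let $\Theta$ be the volume density in normal coordinates at $x$. In these coordinates define the contraction

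$$
J_{x,r}u=\Theta^{-1/2}\zeta_ru\in L^2(\mathcal M).
$$

We use two facts about bounded self-adjoint operators $S,T$ with $\|SJ-JT\|\le\tau$.

- **(O1)** $\|h(S)J-Jh(T)\|\lesssim\tau\|\widehat{h'}\|_{L^1}$. This follows from $\|e^{itS}J-Je^{itT}\|\le|t|\tau$.
- **(O2)** $\|1_I(S)\,J\,1_{I'}(T)\|\le\tau/\operatorname{dist}(I,I')$ for separated half-lines $I,I'$. This is the Sylvester equation bound underlying the sine theorem of Davis & Kahan (1970).

**Lemma 2 (Local law).** *Let $\varepsilon^{0.9}\le r\le r_0$, $\delta(x)\ge2r$, and $J=J_{x,r}$.*

*(a) If $h(\sigma)=\sigma h_1(\sigma)$ and $\|h_1\|_{C^3[0,1]}\le\lambda^{-O(1)}$, then $\|h(K)(x,\cdot)-Jh^\flat\|\le\varepsilon^{1-m/2-o(1)}/r$.*

*(b) $\|P(x,\cdot)-JP^\flat\|^2\lesssim n^{m-1}/r$.*

*(c) Fix a smooth $0\le\varphi_*\le1$ that equals 0 below $-1$ and 1 above 1. Let $0<s\le\frac1{100}$ and $\varphi=\varphi_*((\cdot-\vartheta)/s)$. Let $\varphi^\flat$ be the kernel of $\varphi(A^\flat)$. Then*

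$$
\|\varphi(A)(x,\cdot)-J\varphi^\flat\|^2\lesssim\frac{n^{m-1}\ell}{sr^2}+\frac{\varepsilon^{2-m-o(1)}}{r^2}.
$$

*The same statements hold for $K_0,P_0,B$, with no condition on $\delta(x)$.*

*Proof.* **Step 1: intertwining.** For radial $u$, the polar form of the Laplacian gives

$$
\Delta(\Theta^{-1/2}u)=\Theta^{-1/2}\Delta^\flat u+(\Delta\Theta^{-1/2})u.
$$

Let $J'=J_{x,4r_0}$, so that $J=J'\zeta_r$. Then $\Delta J'-J'\Delta^\flat$ is a bounded operator plus a first-order operator supported at distance at least $2r_0$ from the origin. Its product with $e^{t\Delta^\flat}\zeta_r$ is therefore bounded uniformly in $0<t\le1$. Duhamel's formula gives $K_0J=J'K^\flat\zeta_r+O(\varepsilon^2)$.

Since $\delta\ge\varepsilon^{0.9}$ on the support of $Ju$, Lemma 1 gives $(K-K_0)J=O(\varepsilon^2)$. Thus

$$
KJ-JK^\flat=J'[K^\flat,\zeta_r]+O(\varepsilon^2), \tag{6}
$$

which has norm $O(\varepsilon/r)$. Also $K(x,\cdot)$ is within $O(\varepsilon^{2-m/2})$ of $J$ applied to the flat Gaussian. Applying $h_1(K)$ and (O1) proves (a).

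The function $\log(e^{-\varepsilon^2|\xi|^2/2}+\lambda)$ is $O(\ell)$-Lipschitz. So the operator $[K^\flat,e^{i\omega\cdot v}](K^\flat+\lambda)^{-1}$ has norm $O(\ell|\omega|)$ when $\ell|\omega|\le1$, and norm at most $1/\lambda$ always. Expanding $\zeta_r$ in Fourier modes gives

$$
\|[K^\flat,\zeta_r](K^\flat+\lambda)^{-1}\|\lesssim\ell/r+\lambda^{-1}(\ell/r)^2\lesssim\ell/r.
$$

Now $AJ-JA^\flat=\lambda(K+\lambda)^{-1}(KJ-JK^\flat)(K^\flat+\lambda)^{-1}$. By (6),

$$
\|AJ-JA^\flat\|\lesssim\tau:=\ell/r. \tag{7}
$$

**Step 2: dyadic decomposition.** Let $s\le\frac1{100}$, and let $0\le\varphi\le1$ be any function equal to 0 below $\vartheta-s$ and 1 above $\vartheta+s$. Choose a smooth cutoff $F$, at scale $\lambda$, that equals 0 below $\lambda/8$ and 1 above $\lambda/4$. Put $u=F^\flat$.

Then $\varphi(A)=\varphi(A)F(K)$ and $\varphi^\flat=\varphi(A^\flat)u$. By (a), $F(K)(x,\cdot)$ is close to $Ju$. It remains to bound $Xu$, where $X=\varphi(A)J-J\varphi(A^\flat)$.

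Decompose $u$ spectrally for $A^\flat$. Let $u_0$ be the part within $2s$ of $\vartheta$. For $l\ge1$, let $u_l^\pm$ be the parts where $2^ls<\pm(A^\flat-\vartheta)\le2^{l+1}s$. By (O2) and (7),

$$
\|Xu_l^\pm\|\lesssim\frac{\tau}{2^ls}\|u_l^\pm\|.
$$

By (5), $\|u_0\|^2\lesssim\rho s$, and $\|u_l^\pm\|^2\lesssim\rho2^ls$ when $2^{l+1}s\le\frac14$. The remaining $O(1)$ parts have norm $O(n^{m/2})$. Summing,

$$
\|\varphi(A)(x,\cdot)-J\varphi^\flat\|\lesssim\|X\|\sqrt{\rho s}+\tau\sqrt{\rho/s}+\varepsilon^{1-m/2-o(1)}/r.
$$

For (b), take the sharp step, $s=\tau$ and $\|X\|\le2$. The last term is absorbed because $r\ge\varepsilon^{0.9}$. For (c), (O1) gives $\|X\|\lesssim\tau/s$. The condition on $\delta(x)$ was used only to replace $K$ by $K_0$. ∎

The flat projector has the Bessel kernel

$$
P^\flat(v)=\left(\frac{\xi_0}{2\pi|v|}\right)^{m/2}\mathrm J_{m/2}(\xi_0|v|),\qquad \xi_0=\frac{\sqrt{2\log(1/\theta)}}{\varepsilon}\asymp n.
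$$

In particular,

$$
P^\flat(v)^2\lesssim n^{m-1}|v|^{-m-1}. \tag{8}
$$

**Lemma 3 (Long edges).** *Let $\ell\le r\le r'\le r_0$, and suppose that $\|H(x,\cdot)-J_{x,r'}P^\flat\|^2\lesssim n^{m-1}/r$. For each fixed $\iota>0$ there are $\eta,c>0$ such that, with $R=\eta r$,*

$$
H(x,y)^2\ge c\,n^{m-1}R^{-m-1}
$$

*on all but a fraction $\iota$ of the ball $|xy|\le R$. If $\iota$ is small and the hypothesis holds at both $x$ and $x'$, with $|xx'|\le R/2$, then*

$$
(f(x)-f(x'))^2\lesssim r\,(e(x)+e(x')). \tag{9}
$$

*Proof.* We have $nR\ge\eta E\to\infty$. By the cosine asymptotics of the Bessel function, $(P^\flat)^2\ge c_\iota n^{m-1}R^{-m-1}$ outside a fraction $\iota/4$ of the ball. By Chebyshev's inequality, the error exceeds a small multiple of this level only on a fraction $O_\iota(R/r)$. Take $\eta$ small.

The good sets of $x$ and $x'$ share a set of volume $\gtrsim R^m$. Average the inequality

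$$
(f(x)-f(x'))^2\le2(f(x)-f(y))^2+2(f(x')-f(y))^2
$$

over $y$ in that set to obtain (9). ∎

**Lemma 4 (Short edges).** *Let $H=P$ or $H=A$. Then $H(x,y)\gtrsim\varepsilon^{-m}$ whenever $|x-y|\le c\lambda\varepsilon$, even across components. Consequently,*

$$
(f(x)-f(x'))^2\le\varepsilon^{1-o(1)}(e(x)+e(x'))\qquad\text{if }|x-x'|\le\varepsilon^{1.01}. \tag{10}
$$

*Proof.* Write $H=h(K)$. On $[0,1]$ we have $\sigma^2-2\lambda\sigma\le h(\sigma)\le\sigma/\lambda$. The lower bound gives

$$
H(x,x)\ge\|K(x,\cdot)\|^2-2\lambda K(x,x)\gtrsim\varepsilon^{-m}.
$$

Let $\phi$ be a feature map of $\kappa$. The upper bound gives $H(x,y)=a(x)a(y)\langle\phi(\hat x),S\phi(\hat y)\rangle$ for an operator with $\|S\|\le1/\lambda$. We have $\|\phi(\hat x)\|\lesssim\varepsilon^{-m/2}$ and $\|\phi(\hat x)-\phi(\hat y)\|\lesssim\varepsilon^{-m/2-1}|\hat x-\hat y|$. Since $a\asymp1$, the first claim follows.

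For (10), average as in Lemma 3 over a set of volume $\gtrsim(\lambda\varepsilon)^m$. ∎

### A.4 Proof of Theorem 2

Let $\Lambda=\sum_{y_i\ne y_j}\mathbf P_{ij}^2$. This is the integral of $P(x,y)^2$ over pairs on different components.

By Lemma 2(b), a row with $\delta(x)\ge2\varepsilon^{0.9}$ contributes $O(n^{m-1}/\delta(x))$. Every row satisfies

$$
\|P(x,\cdot)\|^2=P(x,x)\le K(x,x)/\lambda\le\varepsilon^{-m-o(1)}. \tag{11}
$$

By (3), $\Lambda\le\varepsilon^{0.9-m-o(1)}$. Lemma 4 gives $d=\int P(x,x)\,dx\gtrsim\varepsilon^{-m}$. Hence $\Lambda/d\lesssim\varepsilon^{0.8}$.

Write $\mathbf C=c_0\mathbf P$, with $0<c_0<1$. The CSC inner product equals $-(2c_0-c_0^2)N\Lambda/d$, which proves the second claim.

Let $\mathbf Y=\operatorname{Diag}(y_i)$ and $\mathbf H=\frac dN\mathbf Z\mathbf Y\mathbf Z^\top$. Let $S_j$ be the spectral subspace of $\mathbf H$ for $(j-\frac12,j+\frac12]$. Then $\operatorname{dist}(\mathbf z_i,S_{y_i})\le2|(\mathbf H-y_i\mathbf I)\mathbf z_i|$, and

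$$
\sum_i|(\mathbf H-y_i\mathbf I)\mathbf z_i|^2=\|\mathbf Z\mathbf Y(\mathbf P-\mathbf I)\|_F^2=\frac N{2d}\sum_{i,j}\mathbf P_{ij}^2(y_i-y_j)^2\le\frac{k^2N\Lambda}{2d}.
$$

This proves the first claim. ∎

### A.5 Intersections Are Transparent

At a fixed distance from the intersections, Lemma 2 bounds the squared row norms of $P-P_0$ by $O(n^{m-1})$. That is the same order as the connectivity within a manifold. We must improve it to $o(n^{m-1})$.

The perturbation $K-K_0$ is not small. The gain comes from its weak action on modes near the cutoff: these are localized only to scale $\ell$, while the interaction takes place at scale $\varepsilon\ll\ell$.

Call $G=g(K_0/\lambda)$ a *window* if $g\in C_c^\infty(0,\infty)$ is a fixed real function. Uniformly in $x$,

$$
\int(1+|xy|/\ell)^{3/2}\,G(x,y)^2\,dy\lesssim\rho. \tag{12}
$$

Indeed, the flat symbol is bounded, is supported on a set of volume $O(\rho)$, and has gradient $O(\ell)$. Plancherel's theorem gives (12) for the flat kernel, even with exponent 2. The error in Lemma 2(a), with $r=r_0$, contributes $\ell^{-3/2}\varepsilon^{2-m-o(1)}=o(\rho)$.

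**Lemma 5.** *Every window satisfies $\|(A-B)G\|_{\rm tr}\lesssim n^{m-1}E^{-1/4}$.*

*Proof.* Put $Q=(\hat K-K_0)/\lambda+a^{-2}-1$. Then $(K+\lambda)a^{-1}=a(K_0+\lambda+\lambda Q)$. Multiply on the left by $(1-A)/\lambda$ and on the right by $1-B$, and rearrange:

$$
B-A=(a^{-1}-1)(1-B)-(1-A)(a-1)-(1-A)\,aQ\,(1-B).
$$

The operator $(1-B)G$ is again a window. By Lemma 1, it suffices to bound, for every window $G$, the three quantities

$$
\varepsilon^2\lambda^{-1}\|G\|_{\rm tr},\qquad \|bG\|_{\rm tr},\qquad \lambda^{-1}\|VG\|_{\rm tr}.
$$

Choose a window $G_1$ with $GG_1=G$. By (12), $\|G\|_{\rm tr}\le\|G\|_{\rm HS}\|G_1\|_{\rm HS}\lesssim\rho$. So the first quantity is at most $\varepsilon^{2-m-o(1)}$, which is negligible.

Let $w=(1+\delta/\ell)^{3/4}$. By (3), $\int w^{-2}\lesssim\ell$. For every bounded $X$ we therefore have

$$
\|XG\|_{\rm tr}\le\|XGw\|_{\rm HS}\,\|w^{-1}G_1\|_{\rm HS}\lesssim\|XGw\|_{\rm HS}\sqrt{\rho\ell}. \tag{13}
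$$

By (12), $\|wG(x,\cdot)\|^2\lesssim\rho\,w(x)^2$. Hence $\|bGw\|_{\rm HS}^2\lesssim\rho\int b^2w^2\lesssim\rho\varepsilon$. By (13),

$$
\|bG\|_{\rm tr}\lesssim\rho\sqrt{\varepsilon\ell}=n^{m-1}E^{-1/4}.
$$

For $V$ we must cancel the factor $1/\lambda$. Let $x$ lie on a component other than $M_j$, at distance $t$ from $M_j$. If $t$ is below a small constant, let $\pi$ be the nearest point of $M_j$. For $y\in M_j$,

$$
|x-y|^2=t^2+(1+O(t))\,|\pi-y|^2.
$$

Consequently,

$$
V(x,y)=e^{-t^2/2\varepsilon^2}\left[K_0(\pi,y)+O\!\left((t+\varepsilon^2)\Gamma(\pi,y)\right)\right].
$$

Let $V_1$ collect the main terms, and put $V_2=V-V_1$. For larger $t$, the contribution is exponentially small and is placed in $V_2$.

Since $t\ge\delta(x)$, the rows of $V_2$ have norm $O(\varepsilon^{1-m/2}b(x))$. Thus

$$
\lambda^{-1}\|V_2G\|_{\rm tr}\le\lambda^{-1}\|V_2\|_{\rm HS}\|G\|_{\rm HS}\le\varepsilon^{3/2-m-o(1)},
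$$

which is negligible.

On $M_j$, the row of $\lambda^{-1}V_1G$ at $x$ equals $e^{-t^2/2\varepsilon^2}\tilde G(\pi,\cdot)$. Here $\tilde G=(K_0/\lambda)G$ is another window. Since $\delta(\pi)\le t$, the $w$-weighted norm of this row is $O(\sqrt\rho\,b(x))$. So $\|\lambda^{-1}V_1Gw\|_{\rm HS}^2\lesssim\rho\varepsilon$, and (13) finishes the proof. ∎

Set $r_*=\exp(-E^{1/8})$, which is $\varepsilon^{o(1)}$. Define

$$
Y=E^{-1/8}+n^{1-m}\int_{\delta\ge2r_*}\|P(x,\cdot)-P_0(x,\cdot)\|^2\,dx. \tag{14}
$$

**Proposition 1 (Transparency).** $\mathbb E_\theta Y\lesssim E^{-1/8}$.

*Proof.* Take $\varphi$ as in Lemma 2(c), with $s=\ell/r_*^4=\varepsilon^{1-o(1)}$. Write $1_{\sigma>\vartheta}=\varphi(\sigma)+\psi(\sigma-\vartheta)$. The function $\psi$ is supported in $[-s,s]$, and its supremum and total variation are $O(1)$.

For $\delta(x)\ge2r_*$, Lemma 2(c) gives

$$
\|\varphi(A)(x,\cdot)-\varphi(B)(x,\cdot)\|^2\lesssim n^{m-1}r_*^2.
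$$

It remains to bound the expectation of $\|\psi(A-\vartheta)-\psi(B-\vartheta)\|_{\rm HS}^2$.

Take orthonormal eigenbases $(u_i)$ of $A$ and $(v_j)$ of $B$, with eigenvalues $\alpha_i$ and $\beta_j$. Put $o_{ij}=|\langle u_i,v_j\rangle|^2$. The squared norm equals

$$
\sum_{i,j}o_{ij}\left(\psi(\alpha_i-\vartheta)-\psi(\beta_j-\vartheta)\right)^2.
$$

Each squared difference has expectation $O(\min(|\alpha_i-\beta_j|,s))$.

If $\beta_j\notin[\frac14,\frac34]$, the term vanishes unless $|\alpha_i-\beta_j|\ge\frac1{20}$. By Lemma 1, these terms contribute at most a constant times

$$
s\|A-B\|_{\rm HS}^2\le s\lambda^{-2}\|K-K_0\|_{\rm HS}^2\le\varepsilon^{2-m-o(1)}.
$$

The other terms contribute $O\left(\int_0^s\mathcal N(\sigma)\,d\sigma\right)$, where

$$
\mathcal N(\sigma)=\sum\left\{o_{ij}:\ \beta_j\in[\tfrac14,\tfrac34],\ |\alpha_i-\beta_j|>\sigma\right\}.
$$

Choose a window $0\le G\le1$ that equals 1 where $B\in[\frac14,\frac34]$. Then $\mathcal N(\sigma)\le\|G\|_{\rm HS}^2\lesssim\rho$.

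For a second bound, note that the mean of $|e^{itz}-1|^2$ over $0\le t\le2/\sigma$ is at least 1 when $|z|>\sigma$. Since $G$ commutes with $B$, Duhamel's formula gives

$$
\|(e^{itA}-e^{itB})G\|_{\rm HS}^2\le2\|(e^{itA}-e^{itB})G\|_{\rm tr}\le2t\,\|(A-B)G\|_{\rm tr}.
$$

Averaging over $t$ and using Lemma 5, we get $\mathcal N(\sigma)\lesssim n^{m-1}E^{-1/4}/\sigma$. The two bounds together yield

$$
\int_0^s\mathcal N(\sigma)\,d\sigma\lesssim n^{m-1}E^{-1/4}\left(1+\log(E^{1/4}r_*^{-4})\right)\lesssim n^{m-1}E^{-1/8}.\qquad∎
$$

### A.6 Proof of Theorem 3

**Proposition 2 (Connectivity).** *If $Y$ is below a fixed constant, then every bounded $f$ satisfies*

$$
\sum_j\min_{c_j}\int_{M_j}(f-c_j)^2\lesssim\mathcal E_P(f).
$$

*Proof.* Take $H=P$ in the definition of $e$. Apply Lemmas 2(b) and 3 with $r=\min(r_0,\delta(x)/4)$. They give a constant $\eta_1>0$ such that

$$
(f(x)-f(x'))^2\lesssim e(x)+e(x')\qquad\text{if }\delta(x)\ge4\varepsilon^{0.9}\text{ and }|xx'|\le\eta_1\delta(x). \tag{15}
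$$

**Step 1: the interior of a cell.** On $\Psi(\{|u|\le\frac34\})$, the function $\delta$ is bounded below. So (15) holds for all pairs within a fixed distance. Integrate it, and chain through a finite cover by overlapping balls. We obtain a constant $c_\Psi$ such that $F=f\circ\Psi-c_\Psi$ satisfies

$$
\int_{|u|\le3/4}F^2\lesssim\mathcal E_P(f).
$$

**Step 2: up to the boundary of the cell.** Use the coordinates $t=1-|u|\in(0,\frac12]$ and $\omega=u/|u|$. The measure $dt\,d\omega$ is comparable to volume. Put $F^+(t,\omega)=F((1+\eta_2)t,\omega)$, where $\eta_2>0$ is a small constant.

For $C\varepsilon^{0.9}\le t\le\frac14$, Assumption 1 lets us apply (15) to the two points defining $F-F^+$.

For smaller $t$, split the dilation into $L_0=\lceil\varepsilon^{-0.12}\rceil$ equal factors. Each step has length $O(\varepsilon^{1.02})$, so (10) applies. All intermediate dilations have Jacobian between 1 and 2. By Cauchy–Schwarz and integration, this region contributes at most $L_0^2\varepsilon^{1-o(1)}\mathcal E_P(f)$. Therefore

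$$
\int_{t<1/4}(F-F^+)^2\lesssim\mathcal E_P(f).
$$

A change of variables now gives

$$
\|F\|_{t<1/4}\le(1+\eta_2)^{-1/2}\left(\|F\|_{t<1/4}+\|F\|_{1/4\le t\le1/2}\right)+C\sqrt{\mathcal E_P(f)}.
$$

Absorb the first term on the right and use Step 1. We conclude that

$$
\int_{\Psi(\mathbb B)}(f-c_\Psi)^2\lesssim\mathcal E_P(f). \tag{16}
$$

**Step 3: across an intersection.** Suppose the closures of two cells $\Psi,\Psi'$ of $M_j$ share a point. For every small $R$, the cells contain sets $O,O'$ within distance $R/2$ of that point, of volume $\gtrsim R^m$, on which $\delta\gtrsim R$.

Apply Lemmas 2(b) and 3 to $P_0$, with $r=r_0$ and $\iota$ sufficiently small. This fixes $R$, and shows that $P_0(x,y)^2\gtrsim n^{m-1}$ on half of $O\times O'$.

By (14) and Chebyshev's inequality, $P(x,y)^2\gtrsim n^{m-1}$ on a quarter of $O\times O'$ once $Y$ is small. Integrate

$$
(c_\Psi-c_{\Psi'})^2\le3(c_\Psi-f(x))^2+3(f(x)-f(y))^2+3(f(y)-c_{\Psi'})^2
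$$

over this set. With (16), we get $(c_\Psi-c_{\Psi'})^2\lesssim\mathcal E_P(f)$.

The closures of the finitely many cells cover the connected manifold $M_j$. So any two cells are joined by a chain of such pairs, and the proposition follows. ∎

**Proposition 3 (Separation).** *There are functions $0\le f_j\le1_{M_j}$ with $\int f_j\gtrsim1$ and $\mathcal E_P(f_j)\lesssim Y$.*

*Proof.* Let $L=\lfloor\log_2(1/2r_*)\rfloor\asymp E^{1/8}$, and define

$$
\chi_i=\min\{1,(2-2^i\delta)_+\},\qquad \chi=\frac1L\sum_{i=1}^L\chi_i,\qquad f_j=1_{M_j}(1-\chi).
$$

By (3), $\|\chi\|\lesssim1/L$, so $\int f_j\gtrsim1$. Also $f_j=0$ where $\delta<2r_*$. By (14) and symmetry,

$$
\mathcal E_P(f_j)\le2\mathcal E_{P_0}(\chi)+4Y.
$$

In $\mathcal E_{P_0}(\chi)$, restrict by symmetry to pairs with $\chi(x)\ge\chi(y)$. Lemma 2(b) with $r=r_0$, together with (8), gives

$$
\mathcal E_{P_0}(\chi)\lesssim\|\chi\|^2+\iint\frac{(\chi(x)-\chi(y))^2}{|xy|^{m+1}}.
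$$

The double integral is over pairs in the same component.

Each $\chi_i$ is $2^i$-Lipschitz, and its support has volume $O(2^{-i})$. Hence

$$
2^{l(m+1)}\iint_{|xy|\le2^{-l}}(\chi_i(x)-\chi_i(y))^2\lesssim2^{-|i-l|}.
$$

Apply the triangle inequality at each scale $l$. The double integral is then at most a constant times

$$
\sum_l\Big(\frac1L\sum_{i=1}^L2^{-|i-l|/2}\Big)^2\lesssim\frac1L\lesssim Y.\qquad∎
$$

*Proof of Theorem 3.* The bound on $\mathbb E_\theta Y$ is Proposition 1.

**(a)** By (4), we may rescale the Laplacian so that its Rayleigh quotient is $\mathcal E_P(f)/\int\tilde pf^2$. Average the functions of Proposition 3 over the sets $U_i$. This gives $k$ vectors with disjoint supports and Rayleigh quotients $O(Y)$. Hence $\nu_k\lesssim Y$.

Proposition 2 gives $\nu_{k+1}\gtrsim1$. It also shows that each column of $\mathbf U$ has squared distance $O(Y)$ from the range of $\mathbf U_*$. This proves (a).

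**(b)** By (a), $\|\mathbf U-\mathbf U_*\mathbf O\|_F^2\lesssim Y$ for some orthogonal $\mathbf O$. The matrix $\mathbf U_*\mathbf O$ has $k$ distinct rows, at mutual distances at least $2/\sqrt N$. So the matrix $\hat{\mathbf U}$ of assigned $k$-means centers also satisfies $\|\hat{\mathbf U}-\mathbf U_*\mathbf O\|_F^2\lesssim Y$.

All but $O(YN)$ rows of $\hat{\mathbf U}$ are thus at distance less than $1/\sqrt N$ from their true row. For small $Y$, these rows include a member of every cluster, and those from different clusters are distinct. There are only $k$ centers, so all these samples are labeled correctly, up to a permutation.

**(c)** We first claim that

$$
\iint|P-P_0|\lesssim n^{(m-1)/2}\sqrt Y. \tag{17}
$$

For rows with $\delta\ge2r_*$, use (14) and Cauchy–Schwarz. For $2\varepsilon^{0.9}\le\delta<2r_*$, Lemma 2(b) bounds the row norm by $C(n^{m-1}/\delta)^{1/2}$. By (3), this integrates to $O(n^{(m-1)/2}\sqrt{r_*})$. The remaining rows contribute $\varepsilon^{0.9-m/2-o(1)}$, by (11) and its analogue for $P_0$. This proves (17).

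For $\mathbf f\in\{0,1\}^N$, put

$$
\operatorname{cut}(\mathbf f)=\frac{n^{(1-m)/2}}N\sum_{i,j}|\mathbf P_{ij}|\,|f_i-f_j|\asymp n^{(1-m)/2}\iint|P(x,y)|\,|f(x)-f(y)|.
$$

By (17), each true cluster has cut $O(\sqrt Y)$. The true partition is feasible, so each part of an optimal partition also has cut $O(\sqrt Y)$.

Lemma 3 gives $|P_0(x,\cdot)|\gtrsim n^{(m-1)/2}$ on most of a ball of fixed radius around every $x$. Average over common good points as in (9), chain through a finite cover, and use (17). This yields

$$
\sum_j\iint_{M_j\times M_j}|f(x)-f(y)|\lesssim\operatorname{cut}(\mathbf f)+\sqrt Y.
$$

So each optimal part differs from a union of true clusters by $O(N\sqrt Y)$ samples. For small $Y$, these $k$ unions are disjoint, and they are nonempty by the size constraint. Each is therefore a single cluster. ∎

### A.7 Proof of Theorem 4

Suppose the theorem is false. Then, along a subsequence, there are $\mu\ge\lambda$ and functions $f$ in the stated span with $f\to1_{M_1}$ in $L^2$. Passing to a further subsequence, either $\mu\to0$ or $\mu$ is bounded below.

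**Case 1: $\mu\to0$.** Condition (2) holds with $\mu$ in place of $\lambda$, and $\Omega$ does not depend on $\lambda$. So we may assume $\mu=\lambda$ and take $H=A$.

*Step 1: the energy is small.* Expand

$$
A(x,\cdot)=\sum_{i\ge0}(1+\lambda)^{-i-1}(1-K)^iK(x,\cdot).
$$

Truncate the sum at $i\le\varepsilon^{-0.05}$ and the kernel of $K$ at distance $\varepsilon^{0.97}$. Both errors are smaller than any power of $\varepsilon$. Hence so is the $L^2$ norm of $A(x,\cdot)$ beyond distance $\varepsilon^{0.9}$.

If $\delta(x)\gtrsim1$, Lemma 2(a) and Plancherel's theorem now give

$$
\int A(x,y)^2|x-y|^2\,dy\lesssim\int|v|^2A^\flat(v)^2\,dv+\varepsilon^{1.8}\varepsilon^{2-m-o(1)}\lesssim\ell^2\rho.
$$

Take one fixed smooth bump on each manifold, supported away from the others, and average it over the $U_i$. These $k$ test functions have $\mathcal E_A\lesssim\ell$. By the min-max principle,

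$$
\mathcal E_A(f)\lesssim\ell\,\|f\|^2\lesssim\ell. \tag{18}
$$

*Step 2: small energy forbids a jump at the crossing.* Plancherel's theorem gives $\|A^\flat-P^\flat\|^2\lesssim\rho=n^{m-1}/\ell$ for the two flat kernels. By Lemma 2(a), Lemma 3 therefore applies with $r=\ell$ and $r'=\varepsilon^{0.9}$. Thus

$$
(f(x)-f(x'))^2\lesssim\ell\,(e(x)+e(x')) \tag{19}
$$

whenever $\delta(x),\delta(x')\ge2\varepsilon^{0.9}$ and $|xx'|\le c\ell$.

Near the crossing choose coordinates $(z,t)\in\Sigma\times(-t_1,t_1)$. Here $\Sigma$ is a fixed patch of the intersection, $t>0$ parametrizes one side in $M_1$, and $t<0$ parametrizes one side in $M_2$. Since the angle is positive, $\delta\gtrsim|t|$.

Cut each half of the $t$-interval into slabs. Use width comparable to a small multiple of $\ell$ for $|t|\ge C\varepsilon^{0.9}$, and of $\varepsilon^{1.01}$ inside. There are $O(t_1/\ell)$ wide slabs and $O(\varepsilon^{-0.11})$ narrow ones. Let $F_i$ be the mean of $f$, and $e_i$ the integral of $e$, over slab $i$.

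Apply (10) between adjacent narrow slabs and (19) between all other adjacent slabs, pairing points with the same $z$. For two wide slabs we get

$$
(F_i-F_{i+1})^2\lesssim e_i+e_{i+1}.
$$

For the other pairs we get the same bound with an extra factor $\varepsilon^{-0.02}$. By Cauchy–Schwarz and (18),

$$
\Big(\sum_i|F_i-F_{i+1}|\Big)^2\lesssim\left(t_1/\ell+\varepsilon^{-0.13}\right)\mathcal E_A(f)\lesssim t_1+o(1).
$$

The constants do not depend on $t_1$. But the means of $f$ over the two halves tend to 1 and 0. This is a contradiction for small fixed $t_1$.

**Case 2: $\mu\ge\mu_0>0$.** Take $H=(1+\mu)K(K+\mu)^{-1}$, and redefine $n=1/\varepsilon$ and $\ell=\varepsilon$. Constants may now depend on $\mu_0$.

For each bump $\chi$ of Step 1, the resolvent identity gives

$$
\|[\chi,H]\|_{\rm HS}\le(1+1/\mu_0)\,\|[\chi,K]\|_{\rm HS}\lesssim\varepsilon^{1-m/2}.
$$

So (18) holds for $H$. Since $K\le H\le(1+1/\mu_0)K$, the proof of Lemma 4 gives $H(x,y)\gtrsim\varepsilon^{-m}$ whenever $|x-y|\le c\varepsilon$. Hence (19) holds for all pairs with $|x-x'|\le c\varepsilon/2$. The argument of Step 2, with wide slabs only, gives the same contradiction. ∎

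## B Limitations and Failure Cases

**Limitations.** The trained part of the encoder is one linear layer on Gaussian kernel features. We analyze the objective (1), not the Sinkhorn parameterization, per-sample normalization or stochastic training used in the experiments of Meng et al. (2025). We report no experiments.

The error bound decays only logarithmically, and the sample size and noise exponents are not optimized. The polynomial-time guarantee uses squared coefficients. For absolute values, we prove correctness of the minimum balanced cut but not of its spectral relaxation.

**Failure cases.** Tangential intersections and manifolds of different dimensions are not covered. The recovery guarantee holds for most thresholds $\theta$, and we make no claim for every threshold. Theorem 4 concerns the spectral embedding for $\mu\ge\lambda$. It does not exclude that rounding this inconsistent embedding gives correct labels in special configurations.
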